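\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Gini and Poverty Variations in Finite Samples]{On the finite-sample joint distribution of variations of the Gini index and poverty indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Normal confidence regions for changes in inequality are known to undercover when incomes have heavy tails. We prove that, for the joint variations of the Gini index and a poverty index in a panel, their error is controlled by one observed number, the largest income share $s_n$ in the sample. Suppose that the inverted Pareto coefficients of the two margins are at most $b$ above the mean. Then the Wald ellipse with critical value $z$, enlarged by $cbz^2s_n$, has at least its nominal coverage. The same ellipse shrunk by this amount has at most its nominal coverage. This holds for every sample size, every $z\geq1$ and every copula, with no error term in the probabilities. Variances may be infinite and covariance matrices singular. The constant $c$, which we do not evaluate, depends only on the choice of the indices. We deduce confidence sets for the ratio of the two variations which are valid at every sample size and agree to first order with the normal interval when variances are finite. We also show that the tail condition is necessary, that the factor $bz^2$ has the right order, and that the rate is optimal for Pareto tails with infinite variance.
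\end{abstract}

\maketitle

\section{INTRODUCTION AND MOTIVATION}\label{sec1}

This paper gives a finite-sample form of the joint normal law for the variations, between two dates, of the Gini index and of a poverty index. We first recall the problem and the earlier work, and then describe the results.\\

\noindent A panel records the incomes $Y_j=(X_j^{(1)},X_j^{(2)})$, $1\leq j\leq n$, of $n$ households at two dates. To decide whether poverty fell without a rise of inequality, one studies the variations $\Delta J=J(2)-J(1)$ of a poverty index and $\Delta GI=GI(2)-GI(1)$ of the Gini index, together with the ratio
\[
R=\Delta J/\Delta GI .
\]
Mergane, Lo and Kpanzou \cite{MLK} established the asymptotic normality of the empirical versions of these quantities, for poverty measures of the form known as the General Poverty Index (GPI). Their goal was to obtain confidence intervals, in particular for $R$. Their theorems concern a fixed law with bounded incomes.\\

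\noindent Real incomes have Pareto tails, and this is the main known obstacle to inference on inequality. Davidson and Flachaire \cite{DF} and Cowell and Flachaire \cite{CF} showed that asymptotic and bootstrap methods can be unreliable even in large samples; see also \cite{Da,HJ}. With infinite variance the limit of the sample Gini index is stable \cite{FTC}. The proposed remedies include permutation tests \cite{DFK}, which are exact for independent samples from a common law, Fieller-type sets \cite{DFKZ} and grouped $t$-statistics \cite{IKS}. Dufour and He \cite{DH} recently treated dependent samples. They report that the bootstrap helps except when the variance is large or infinite. As confidence procedures for a variation, these methods have only an asymptotic justification.\\

\noindent More is known for a mean. For bounded variables, Romano and Wolf \cite{RW} built intervals that are both valid for every $n$ and asymptotically efficient. Later constructions use Wasserstein bounds \cite{AM} or Gaffke's test \cite{VT,MRSWW}. Ramdas and Martinez-Taboada \cite{RM} treat unbounded variables, given a numerical bound on a moment of order greater than two. For nonlinear statistics there are Berry--Esseen and Cram\'er-type bounds \cite{CS,PM,SZ}. Their errors involve unknown moments of order greater than two, and they deteriorate when the asymptotic variance is small. In a panel with persistent incomes this variance can be arbitrarily small.\\

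\noindent Some restriction on the tails is needed, as it already is for a mean \cite{BS}. We use the quantity by which upper tails are usually described in the study of top incomes \cite{BFP}, the inverted Pareto coefficient $\E(X\mid X>x)/x$. For $b\geq1$, a positive income $X$ with finite mean $\mu$ satisfies Condition $(P_b)$ if
\begin{equation}\tag{$P_b$}
\E\left(X\one_{(X>x)}\right)\leq b\,x\,\PP(X>x)\qquad\text{for all }x\geq\mu .
\end{equation}
This condition does not depend on the monetary unit. It holds for some $b$ if the law is bounded, gamma or lognormal, or has a regularly varying tail of index $a>1$. For the Pareto law, $b=a/(a-1)$. Thus infinite variances are allowed as soon as $b\geq2$.\\

\noindent Let
\begin{equation}\label{share}
s_n=\max_{i=1,2}\ \max_{1\leq j\leq n}\ \frac{X_j^{(i)}}{X_1^{(i)}+\cdots+X_n^{(i)}}
\end{equation}
be the largest income share in the sample. Our main result, Theorem \ref{main}, says that the normal theory is exact up to a displacement of order $s_n$. For $\Delta GI$ alone, with its usual standard error $\sigma_n/\sqrt n$, it gives
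\begin{equation}\label{intro}
\PP\left(|\Delta GI_n-\Delta GI|\leq z\frac{\sigma_n}{\sqrt n}+c\,b\,z^2s_n\right)\ \geq\ \PP\left(|\mathcal N(0,1)|\leq z\right),
\end{equation}
and the reverse inequality when $c$ is replaced by $-c$. Here $c$ is an absolute constant, and $n\geq1$, $z\geq1$ and the copula are arbitrary. The theorem also covers the joint ellipse for $(\Delta J,\Delta GI)$. It yields confidence sets for $R$ however small $\Delta GI$ may be (Corollary \ref{corR}), and an observable criterion for trusting the uncorrected regions (Corollary \ref{corW}). Theorem \ref{sharp} gives the converse statements.\\

\noindent The usual way to dispose of a remainder is to exclude an event on which it is large, and this costs probability. Our main tool, Lemma \ref{gauss}, shows that a remainder which splits over the two halves of the sample costs only a displacement, of the order of its $L^p$ norm with $p\approx z^2$. We apply it to the nonlinear terms, to the estimation of the covariance and to the error of a Gaussian coupling. We apply it also to the event that the sample misses the rich, which is how an unknown quantile gets replaced by the observed $s_n$.

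Some ingredients are borrowed. Conditioning on a part of the sample is a classical device in normal approximation \cite{CJ}. The coupling in Lemma \ref{coupling} is obtained by the method of Bonis \cite{Bo}; see also \cite{FK}. A displacement quadratic in $z$ is familiar from quantile couplings \cite{KMT}.\\

\noindent Section \ref{sec2} proves a general inequality for empirical means with a quadratic remainder. Section \ref{sec3} gives the representation of the Gini index. Section \ref{sec4} treats the GPI and proves the main result. Section \ref{sec5} is devoted to sharpness, and Section \ref{sec6} contains final comments.

\subsection{Notations and Probability Space}

The observations $Y_1,\dots,Y_n$ are independent copies of $Y$. We enlarge the probability space when a coupling requires it. We write $\Pn f=n^{-1}\sum_jf(Y_j)$. Hilbert spaces are separable, and $|\cdot|$ denotes a Euclidean or Hilbert norm (for matrices, the Hilbert--Schmidt norm). For a random vector, $\|\zeta\|_p=(\E|\zeta|^p)^{1/p}$. The nominal coverage in dimension $d$ is
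\[
P_d(z)=\PP(\chi_d^2\leq z^2).
\]
For $h>0$ and $x\geq0$, put
\[
\omega_h(x)=\min(x,\ x^2/h).
\]
The letter $C$ denotes constants that may change from line to line and depend only on the parameters named in the statement being proved.\\

\noindent We use Pinelis' inequality \cite[Theorem 4.1]{Pi}. If $\zeta_j$ are independent centered vectors of a Hilbert space with $|\zeta_j|\leq w$, then, with $C$ absolute,
\begin{equation}\label{ros}
\Big\|\sum_j\zeta_j\Big\|_p\leq C\sqrt p\,\Big(\sum_j\E|\zeta_j|^2\Big)^{1/2}+Cpw,\qquad p\geq2 .
\end{equation}

\noindent From Section \ref{sec3} on, $Y=(X^{(1)},X^{(2)})$ has positive coordinates with finite means $\mu(1),\mu(2)$. The margins need not be continuous. A subscript $n$ on an index means that it is evaluated at the empirical distribution. Note that $1/n\leq s_n\leq1$.

\section{The finite-sample behavior of the empirical process}\label{sec2}

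We need two lemmas. The first is a coupling that requires no lower bound on the covariance.

\begin{lemma}\label{coupling}
Let $\xi_1,\dots,\xi_n$ be independent centered vectors of $\RR^d$ with $|\xi_j|\leq w$, and let $p\geq2$. Their sum $S$ can be coupled with a centered Gaussian vector $\Gamma$ of the same covariance so that $\|S-\Gamma\|_p\leq C(d)\,pw$.
\end{lemma}

\begin{proof}
We may take $w=1$ and $\Sigma=\mathrm{Cov}(S)=\mathrm{diag}(\sigma_l^2)$. Let $S$, $\Gamma\sim\mathcal N(0,\Sigma)$ and $N\sim\mathcal N(0,I)$ be independent. For $0\leq t\leq1$ put
\[
S_t=\sqrt t\,S+U,\qquad U=\sqrt{1-t}\,\Gamma+\sqrt p\,N .
\]
The covariance of $U$ is $A=\mathrm{diag}(A_l)$, where $A_l=(1-t)\sigma_l^2+p$. The laws of $S_t$ solve the continuity equation with velocity $v_t=\E(\partial_tS_t\mid S_t)$. Hence the $p$-Wasserstein distance between $S_0$ and $S_1$ is at most $\int_0^1\|v_t\|_p\,dt$, by \cite[Theorem 8.3.1]{AGS}. Since $\|\sqrt pN\|_p\leq Cp$, it suffices to bound this integral by $Cp$.

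Put $V=A^{-1/2}U$, a standard Gaussian vector. Gaussian regression of $\Gamma$ on $U$ gives
\[
2\sqrt t\,v_t=\E\big(S-\sqrt t\,\Sigma A^{-1/2}V\mid S_t\big).
\]
Let $(\xi_j')$ be an independent copy of $(\xi_j)$, and set
\[
\delta_j=\xi_j'-\xi_j,\qquad u_j=\sqrt t\,A^{-1/2}\delta_j,\qquad L_j=e^{u_j\cdot V-|u_j|^2/2},\qquad \zeta_j=\delta_j(L_j-1).
\]
For bounded $f$, exchanging $\xi_j$ and $\xi_j'$ gives $\E[\delta_j(f(S_t+\sqrt t\delta_j)+f(S_t))]=0$. The shift of $V$ by $u_j$ has likelihood ratio $L_j$, so this means $\E(\delta_j(L_j+1)\mid S_t)=0$. Summing over $j$, we get $2\E(S\mid S_t)=\E(\sum_j\zeta_j\mid S_t)$. Moreover $2\sqrt t\,\Sigma A^{-1/2}V=\sum_j\E(\delta_j(u_j\cdot V)\mid V)$. Therefore $4\sqrt t\,v_t=\E(R_1+R_2\mid S_t)$, where
\[
R_1=\sum_j\big(\zeta_j-\E(\zeta_j\mid V)\big),\qquad R_2=\sum_j\E\big(\delta_j(L_j-1-u_j\cdot V)\mid V\big).
\]

Put $H=(1+|V|)e^{2|V|/\sqrt p}$. Then $\|H\|_{3p}\leq C\sqrt p$. We have $|\delta_j|\leq2$, $|u_j|\leq2/\sqrt p$, $|L_j-1|\leq|u_j|H$ and $\sum_j\E|u_j|^2\leq2d/(1-t)$. Applying \eqref{ros} conditionally on $V$, we obtain
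\[
\|R_1\|_p\leq C\sqrt p\,\|H\|_p\,(1-t)^{-1/2}\leq Cp\,(1-t)^{-1/2}.
\]
As $\delta_j$ is symmetric, the factor $L_j-1-u_j\cdot V$ in $R_2$ can be replaced by its odd part in $u_j$. This part is $e^{-|u_j|^2/2}\sinh(u_j\cdot V)-u_j\cdot V$, and its modulus is at most $|u_j|^3H^3$. Since $|u_j|^3\leq Ct^{3/2}\sum_l\delta_{jl}^2A_l^{-3/2}$, we get
\[
\|R_2\|_p\leq C\,(tp)^{3/2}\sum_l\sigma_l^2A_l^{-3/2}.
\]
Finally $\int_0^1(t(1-t))^{-1/2}dt=\pi$ and $\int_0^1\sigma_l^2A_l^{-3/2}dt\leq2/\sqrt p$. Hence $\int_0^1\|v_t\|_p\,dt\leq Cp$.
\end{proof}

\noindent In the second lemma, $D^\ast$ is the signed distance from a Gaussian vector to its confidence ellipsoid. Nothing is assumed about the dependence between $\rho_k$ and $\Gamma_k$.

\begin{lemma}\label{gauss}
There is $C_0=C_0(d)\geq1$ with the following property. Let $z\geq1$, $z^2+1\leq p\leq3z^2$ and $r>0$. Let $A$ be a positive definite $d\times d$ matrix, and let $\theta_1,\theta_2\geq1/3$ have sum $1$. Let $(\Gamma_1,\rho_1)$ and $(\Gamma_2,\rho_2)$ be two independent pairs with $\Gamma_k\sim\mathcal N(0,\theta_kA)$, $\rho_k\geq0$ and $\|\rho_k\|_p\leq r$. Put $\rho=\rho_1+\rho_2$ and
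\[
D^\ast=\sup_{|a|=1}\left\{a\cdot(\Gamma_1+\Gamma_2)-z\sqrt{a^{\top}Aa}\right\}.
\]
Then
\[
\PP(D^\ast-\rho\leq-C_0r)\ \leq\ P_d(z)\ \leq\ \PP(D^\ast+\rho\leq C_0r).
\]
\end{lemma}

\begin{proof}
Take $A$ diagonal, with its least eigenvalue $\sigma^2$ in the last position. Write $N_k=A^{-1/2}\Gamma_k$ and $N=N_1+N_2$. By its definition, $D^\ast$ is a $1$-Lipschitz function of $\Gamma_1+\Gamma_2$, it has the sign of $|N|-z$, and
\begin{equation}\label{dist}
|D^\ast|\geq\sigma\,\big||N|-z\big| .
\end{equation}
In particular $\PP(D^\ast\leq0)=P_d(z)$. Put $t=C_0r/2$ and $E=\{\rho>t,\ |D^\ast|\leq\rho\}$. We have
\[
\{D^\ast\leq t\}\subset\{D^\ast+\rho\leq2t\}\cup E,\qquad\{D^\ast-\rho\leq-2t\}\subset\{D^\ast\leq-t\}\cup E .
\]
So it is enough to prove that
\begin{equation}\label{goal}
\PP(E)\leq\min\big\{\PP(0<D^\ast<t),\ \PP(-t<D^\ast<0)\big\}.
\end{equation}
Set $q=z^{d-2}e^{-z^2/2}$ and $\delta=2rz/\sigma$. Note that $q\geq e^{-z^2}\geq e^{1-p}$.\\

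\noindent\textit{The right side of \eqref{goal}.} Consider the points
\[
N=\big(x,\ \sqrt{z^2-|x|^2}+u\big),\qquad x\in\RR^{d-1},\quad|x|\leq z/2,\quad|u|\leq1/z .
\]
At such a point $|N|^2\leq z^2+3$, and $D^\ast$ has the sign of $u$. The Lipschitz property gives $|D^\ast|\leq\sigma|u|$. We integrate the Gaussian density over $0<\pm u<\min(1/z,t/\sigma)$. This shows that the right side of \eqref{goal} is at least
\begin{equation}\label{gain}
c_1\,q\,\min(1,\ C_0\delta/4),\qquad\text{where }0<c_1=c_1(d)\leq1 .
\end{equation}

\noindent\textit{The left side of \eqref{goal}.} Suppose first that $\delta\leq1/e$. Put $\varrho_k=2\rho_k/\sigma$, so that $\|\varrho_k\|_p\leq\delta/z$. By \eqref{dist}, on $E$ we have $||N|-z|\leq\varrho_k$ for $k=1$ or $k=2$. We treat $k=1$. Markov's inequality gives $\PP(\varrho_1>1/z)\leq\delta^p\leq q\delta$.

Given $(\Gamma_1,\rho_1)$, the law of $N$ is $\mathcal N(N_1,\theta_2I)$. For $|v|=1$ and $|u|\leq1/z$,
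\[
|(z+u)v-N_1|^2\geq(1-1/p)\,|zv-N_1|^2-pu^2,\qquad pu^2\leq3 .
\]
Hence the conditional density of $N$ at $(z+u)v$ is at most $Cf_v^{1-1/p}$, where
\[
f_v=\exp\big(-|zv-N_1|^2/(2\theta_2)\big),\qquad\E f_v=\theta_2^{d/2}e^{-z^2/2}.
\]
Polar coordinates and H\"older's inequality now give
\begin{align*}
\PP\big(||N|-z|\leq\varrho_1\leq1/z\big)&\leq Cz^{d-1}\sup_{|v|=1}\E\big(\varrho_1f_v^{1-1/p}\big)\\
&\leq Cz^{d-1}\,\frac\delta z\,e^{-(1-1/p)z^2/2}\leq Cq\delta .
\end{align*}
Thus $\PP(E)\leq C_2\,q\delta$ for $\delta\leq1/e$, with $C_2=C_2(d)$.\\

\noindent\textit{Conclusion.} Put $\delta_0=\min(1/e,c_1/C_2)$ and $C_0=\max(4/\delta_0,4e/c_1)$. If $\delta\leq\delta_0$, then $C_2q\delta$ is at most \eqref{gain}. If $\delta>\delta_0$, then \eqref{gain} equals $c_1q$, while
\[
\PP(E)\leq\PP(\rho>t)\leq(4/C_0)^p\leq c_1e^{-p}\leq c_1q .
\]
This proves \eqref{goal}.
\end{proof}

\noindent We can now state the general inequality. Here $Y$ takes values in any measurable space. Let $T\geq1$ be an integrable function of $Y$ such that, for some $\beta\geq1$,
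\begin{equation}\label{tailT}
\E\big(T\one_{(T>t)}\big)\leq\beta\,t\,\PP(T>t),\qquad t\geq1 .
\end{equation}
Let $\psi$ be a centered function of $Y$ with values in $\RR^d$. Let $\eta_1,\dots,\eta_m$ be centered functions of $Y$ with values in Hilbert spaces. Assume that, for some $\kappa\geq1$ and $h_1,\dots,h_m>0$,
\begin{equation}\label{env}
|\psi|\leq\kappa T,\qquad|\eta_l|\leq\kappa T,\qquad\E|\eta_l|\leq\kappa h_l .
\end{equation}
Define
\begin{equation}\label{MO}
M=\frac1n\max_{j\leq n}T(Y_j),\qquad\Omega=\sum_{l=1}^m\omega_{h_l}\big(|\Pn\eta_l|\big),
\end{equation}
\[
D^0=\sup_{|a|=1}\left\{a\cdot\Pn\psi-z\sqrt{\Pn(a\cdot\psi)^2/n}\right\}.
\]
In the applications, $\psi$ is an influence function and $\Omega$ bounds a Taylor remainder.

\begin{theorem}\label{general}
Under \eqref{tailT} and \eqref{env}, there is $c=c(d,m,\kappa)$ such that, for all $n\geq1$ and $z\geq1$,
\[
\PP\big(D^0-\kappa\Omega\leq-c\beta z^2M\big)\ \leq\ P_d(z)\ \leq\ \PP\big(D^0+\kappa\Omega\leq c\beta z^2M\big).
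\]
\end{theorem}

\begin{proof}
Let $p=\lceil z^2\rceil+1$, so that $z^2+1\leq p\leq3z^2$. Let $K=3\log(2C_0)>2$. If $n\leq Kp$, then $|D^0|+\kappa\Omega\leq C(n+z\sqrt n)M\leq Cz^2M$, and both inequalities are trivial for large $c$. Assume that $n>Kp$.

Choose $\tau\geq1$ with $\PP(T>\tau)\leq Kp/n\leq\PP(T\geq\tau)$, and put $w=\tau/n$. By \eqref{tailT},
\[
e_0:=\E\big(T\one_{(T>\tau)}\big)\leq K\beta pw .
\]
For $f=\psi$ or $f=\eta_l$, put $f^0=f\one_{(T\leq\tau)}-\E(f\one_{(T\leq\tau)})$. Since $f$ is centered,
\begin{equation}\label{trunc}
|f^0|\leq2\kappa\tau,\qquad|f-f^0|\leq\kappa\big(T\one_{(T>\tau)}+e_0\big).
\end{equation}

Split $\{1,\dots,n\}$ into two blocks $I_1,I_2$ of sizes $\theta_kn\geq n/3$. Put
\[
\xi_j=\psi^0(Y_j)/n,\qquad S_k=\sum_{j\in I_k}\xi_j,\qquad\Sigma=\mathrm{Cov}(S_1+S_2),\qquad A=\Sigma+pw^2I .
\]
We apply Lemma \ref{coupling} separately in each block and add an independent $\mathcal N(0,\theta_kpw^2I)$ vector. This gives $\Gamma_k\sim\mathcal N(0,\theta_kA)$ with
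\begin{equation}\label{cpl}
\|S_k-\Gamma_k\|_p\leq Cpw,
\end{equation}
and the two families $\big((Y_j)_{j\in I_k},\Gamma_k\big)$ are independent.

Call a nonnegative random variable \emph{small} if it is at most $CpM+\rho_1+\rho_2$, where $\rho_k\geq0$ is a function of the $k$th family and $\|\rho_k\|_p\leq C\beta pw$. A sum of a bounded number of small variables is small. Let $D^\ast$ be as in Lemma \ref{gauss}. Steps 1 to 3 show that $|D^0-D^\ast|+\kappa\Omega$ is small.\\

\noindent\textit{Step 1: the large observations.} We claim that $Q=\Pn(T\one_{(T>\tau)})+e_0$ is small. Write $x_j=T(Y_j)\one_{(T(Y_j)>\tau)}/n$. Let $Q_k$ be the sum of the $x_j$, $j\in I_k$, without its $p$ largest terms. Then $Q\leq2pM+Q_1+Q_2+e_0$. Moreover
\[
Q_k^{\,p}\leq\sum_{j_1,\dots,j_p\in I_k\text{ distinct}}x_{j_1}\cdots x_{j_p},
\]
because each of the $p$ successive summations on the right omits fewer than $p$ terms. By independence $\|Q_k\|_p\leq e_0$, which proves the claim.

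By \eqref{trunc} and \eqref{cpl}, it follows that $|\Pn\psi-\Gamma_1-\Gamma_2|$ is small.\\

\noindent\textit{Step 2: the remainder.} Fix $l$ and drop this index. Put $H_k=n^{-1}\sum_{j\in I_k}\eta^0(Y_j)$. The function $\omega_h$ is increasing and $\omega_h(3x)\leq9\omega_h(x)$. Hence
\[
\omega_h(|\Pn\eta|)\leq9\big(\kappa Q+\omega_h(|H_1|)+\omega_h(|H_2|)\big).
\]
We have $\E|\eta^0|^2\leq\kappa^2\tau h$, so \eqref{ros} gives $\|H_k\|_{2p}\leq C(\sqrt{pwh}+pw)$. We use $\omega_h(x)\leq x^2/h$ if $pw\leq h$, and $\omega_h(x)\leq x$ otherwise. In both cases $\|\omega_h(|H_k|)\|_p\leq Cpw$. Thus $\Omega$ is small.\\

\noindent\textit{Step 3: the covariance.} Put $\widehat\Sigma=\sum_j\xi_j\xi_j^\top$ and let $|a|=1$. By \eqref{trunc}, the triangle inequality in $L^2(\Pn)$ and $z^2\leq n$,
\[
z\left|\sqrt{\Pn(a\cdot\psi)^2/n}-\sqrt{a^\top\widehat\Sigma a}\right|\leq\kappa z\Big(\sqrt{MQ}+\frac{e_0}{\sqrt n}\Big)\leq\kappa\,(pM+2Q).
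\]
Next,
\[
\left|\sqrt{a^\top\widehat\Sigma a}-\sqrt{a^\top Aa}\right|\leq\sqrt p\,w+\frac{|a^\top(\widehat\Sigma-\Sigma)a|}{\sqrt{a^\top Aa}}\leq\sqrt p\,w+\big|(\widehat\Sigma-\Sigma)A^{-1/2}\big| .
\]
The independent matrices $\xi_j\xi_j^\top A^{-1/2}$ have norm at most $Cw/\sqrt p$. The sum of their second moments is at most $Cw^2\,\mathrm{tr}(\Sigma A^{-1})\leq Cw^2$. By \eqref{ros}, their centered sum over either block has $L^p$ norm at most $C\sqrt p\,w$. Since $z\leq\sqrt p$, we conclude that
\[
z\sup_{|a|=1}\left|\sqrt{\Pn(a\cdot\psi)^2/n}-\sqrt{a^\top Aa}\right|\quad\text{is small.}
\]

\noindent\textit{Step 4: from $w$ to $M$.} We have proved that
\begin{equation}\label{small}
|D^0-D^\ast|+\kappa\Omega\leq C_1pM+\rho,\qquad\rho=\rho_1+\rho_2,\qquad\|\rho_k\|_p\leq r_0:=C_1\beta pw .
\end{equation}
Let $E$ be the event that $T(Y_j)<\tau$ for all $j\in I_1$. Then $\PP(E)\leq e^{-Kp/3}=(2C_0)^{-p}$. With $\gamma=2C_0r_0$ we therefore have $\|\gamma\one_E\|_p\leq r_0$.

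Apply Lemma \ref{gauss} to $\rho_1+\gamma\one_E$ and $\rho_2$, with $r=2r_0$. Since $C_0r=\gamma$, we obtain
\[
\PP\big(D^\ast-\rho\leq-\gamma\one_{E^c}\big)\ \leq\ P_d(z)\ \leq\ \PP\big(D^\ast+\rho\leq\gamma\one_{E^c}\big).
\]
On $E^c$ we have $w\leq M$. Hence $\gamma\one_{E^c}\leq2C_0C_1\beta pM$ everywhere. Together with \eqref{small} and $p\leq3z^2$, this proves the theorem.
\end{proof}

\section{Representation of the Gini Index at one date}\label{sec3}

From now on $M$ is defined by \eqref{MO} with
\[
T=\max\big(1,\ X^{(1)}/\mu(1),\ X^{(2)}/\mu(2)\big).
\]
Fix one of the dates. Let $X$ be the income, $F$ its distribution function, $\bar F=1-F$, and $\mu$ the mean. We consider
\begin{equation}\label{gini}
GI=1-\frac W\mu,\qquad W=\int_0^\infty\Phi(\bar F(y))\,dy,
\end{equation}
where $\Phi(0)=\Phi'(0)=0$ and $\Phi'$ is $\ell$-Lipschitz on $[0,1]$. The Gini index corresponds to $\Phi(u)=u^2$. The choice $\Phi(u)=u^\nu$, $\nu\geq2$, gives S-Gini indices. The influence function is
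\begin{equation}\label{ifG}
\psi_F(x)=\frac{W(x-\mu)}{\mu^2}-\frac1\mu\int_0^\infty\Phi'(\bar F(y))\big(\one_{(y<x)}-\bar F(y)\big)\,dy .
\end{equation}
For the Gini index and continuous $F$, Fubini's theorem shows that $\sqrt n\,\Pn\psi_F$ is the sum of the empirical term and the residual term in the representation of \cite{MLK}.

Since $|W|\leq\ell\mu$ and $\int|\Phi'(\bar F)|\leq\ell\mu$, we have $|GI|\leq1+\ell$ and
\begin{equation}\label{bdG}
|\psi_F(x)|\leq2\ell\,(1+x/\mu).
\end{equation}
Applied to the empirical distribution $F_n$, with mean $\mu_n$, this gives
\begin{equation}\label{herf}
\frac1n\Pn\psi_{F_n}^2\leq C\sum_{j=1}^n\Big(\frac{X_j}{n\mu_n}\Big)^2\leq Cs_n .
\end{equation}
We used that the middle sum is at least $1/n$.

\begin{lemma}\label{lemG}
There is a centered function $\eta$ of $X$, with values in a Hilbert space, such that $|\eta|\leq3T$ and $\E|\eta|\leq4$, and such that $\varepsilon=|\Pn\eta|$ satisfies
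\begin{gather*}
|GI_n-GI-\Pn\psi_F|\leq C\omega_1(\varepsilon),\qquad\frac1n\Pn(\psi_{F_n}-\psi_F)^2\leq C(M+s_n)\,\omega_1(\varepsilon),\\
\mu_n/\mu\leq2+\omega_1(\varepsilon).
\end{gather*}
The constant $C$ depends only on $\ell$.
\end{lemma}

\begin{proof}
By scale invariance we take $\mu=1$. Put
\[
\eta(x)=\big(x-1,\ \one_{[0,x)}-\bar F\big)\in\RR\times L^2(0,\infty).
\]
The $L^2$ norm of $\bar F$ is at most $1$, so $|\eta(x)|\leq|x-1|+\sqrt x+1$. This gives the two bounds on $\eta$. We have $\Pn\eta=(\mu_n-1,\bar F_n-\bar F)$, whence $\mu_n\leq1+\varepsilon\leq2+\omega_1(\varepsilon)$. The $L^2$ norm of $\Phi'(\bar F)$ is at most $\ell$, so
\[
\Pn\psi_F=W(\mu_n-1)-\langle\Phi'(\bar F),\bar F_n-\bar F\rangle
\]
is at most $C\varepsilon$ in modulus. Note also that $n^{-1}\Pn(1+X)^2\leq2M(2+\varepsilon)$.

Suppose that $\varepsilon\leq1/2$. Then
\[
\big|W_n-W-\langle\Phi'(\bar F),\bar F_n-\bar F\rangle\big|\leq\ell\varepsilon^2,\qquad\big|\mu_n^{-1}-1+(\mu_n-1)\big|\leq2\varepsilon^2 .
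\]
These give the first inequality. When $F$ is replaced by $F_n$ in \eqref{ifG}, the numbers $W$, $\mu$, $1/\mu$ move by at most $C\varepsilon$. So do the functions $\bar F$ and $\Phi'(\bar F)$ in $L^2$. Hence $|\psi_{F_n}(x)-\psi_F(x)|\leq C\varepsilon(1+x)$, which gives the second inequality.

Suppose that $\varepsilon>1/2$. Then $\omega_1(\varepsilon)\geq\varepsilon/2>1/4$. The first inequality follows from $|GI_n-GI|\leq C$ and $|\Pn\psi_F|\leq C\varepsilon$. The second follows from \eqref{herf} and from the bound $n^{-1}\Pn\psi_F^2\leq CM\varepsilon$ given by \eqref{bdG}.
\end{proof}

\section{Mutual influence with the poverty indices}\label{sec4}

\subsection{Representation of the GPI}

Fix a date and a poverty line $Z$. Let $g$ be a deprivation function, that is, a nonincreasing function with values in $[0,1]$ which vanishes above $Z$. The poor are ranked within a reference set $\mathcal R$, which is either $(0,Z]$ or $(0,\infty)$. Put
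\[
h=\PP(X\in\mathcal R),\qquad t(y)=\PP(g(X)>y),\qquad u(y)=t(y)/h,\qquad0<y<1 .
\]
We consider the indices
\begin{equation}\label{gpi}
J=h\int_0^1\Psi(u(y))\,dy,
\end{equation}
where $\Psi(0)=0$, $|\Psi'|\leq\ell$ and $\Psi'$ is $\ell$-Lipschitz on $[0,1]$. For continuous $F$ this is the GPI form $J=\int_0^Z\Psi'(F(x)/h)\,g(x)\,dF(x)$.

The choice $\Psi(u)=u$ gives the headcount ratio and the Foster--Greer--Thorbecke indices. Now take $g(x)=(1-x/Z)_+$. Then $\Psi(u)=2u-u^2$ gives the Sen index for $\mathcal R=(0,Z]$ and the Shorrocks index for $\mathcal R=(0,\infty)$. The Kakwani index of order $k\geq1$ has $\mathcal R=(0,Z]$ and $\Psi(u)=1-(1-u)^{k+1}$.

The influence function of $J$ is $\varphi_F=\phi_F-J$, where
\[
\phi_F(x)=\one_{\mathcal R}(x)\int_0^1\Big\{\Psi(u(y))+\Psi'(u(y))\big(\one_{(g(x)>y)}-u(y)\big)\Big\}\,dy .
\]
If $h=0$ we put $J=0$ and $\varphi_F=0$. The next lemma is uniform in $h$, so no lower bound on the proportion of poor is needed.

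\begin{lemma}\label{lemJ}
Let $h>0$. There is a centered function $\eta$ of $X$, with values in a Hilbert space, such that $|\eta|\leq2$ and $\E|\eta|\leq4h$, and such that $\varepsilon=|\Pn\eta|$ satisfies
\[
|J_n-J-\Pn\varphi_F|\leq C\omega_h(\varepsilon),\qquad\Pn(\varphi_{F_n}-\varphi_F)^2\leq C\omega_h(\varepsilon).
\]
Moreover $|J|,|J_n|,|\varphi_F|,|\varphi_{F_n}|\leq C$. The constant $C$ depends only on $\ell$.
\end{lemma}

\begin{proof}
Put $\eta(x)=\big(\one_{\mathcal R}(x)-h,\ \one_{[0,g(x))}-t\big)\in\RR\times L^2(0,1)$. Then $|\eta|\leq2$ and $|\eta|\leq2(\one_{\mathcal R}+h)$. The last assertion of the lemma is clear. Also $\varphi_F$ is a linear form of norm at most $C$ applied to $\eta$, so $|\Pn\varphi_F|\leq C\varepsilon$.

Let $h_n,t_n,u_n$ be the empirical versions of $h,t,u$. If $h_n=0$, we set $u_n=u$; this changes nothing at the sample points. Put $\Lambda=h_n|u_n-u|^2$, where $|\cdot|$ is the norm of $L^2(0,1)$. Both $h_n|u_n-u|$ and $h|u_n-u|$ are at most $|t_n-t|+|h_n-h|\leq2\varepsilon$. Since also $|u_n-u|\leq1$, we get $\Lambda\leq4\omega_h(\varepsilon)$. Now
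\[
J_n-J-\Pn\varphi_F=h_n\int_0^1\big\{\Psi(u_n)-\Psi(u)-\Psi'(u)(u_n-u)\big\}\,dy
\]
is at most $\ell\Lambda$ in modulus. This is the first inequality. It also gives $|J_n-J|\leq C\varepsilon$.

Next, $|\phi_{F_n}-\phi_F|\leq C|u_n-u|\one_{\mathcal R}$ at the sample points. Hence $\Pn(\varphi_{F_n}-\varphi_F)^2\leq C(\Lambda+\varepsilon^2)$. Finally $\varepsilon^2\leq2\omega_h(\varepsilon)$, because $\varepsilon\leq2$ and $h\leq1$.
\end{proof}

\subsection{Mutual influence}

Let $B$ be a nonzero $d\times4$ matrix, $d\leq4$, with operator norm $\|B\|$. Put
\[
\Theta=B\,\big(J(1),J(2),GI(1),GI(2)\big)^\top .
\]
The main example is $\Theta=(\Delta J,\Delta GI)^\top$, for which $d=2$ and $\|B\|=\sqrt2$. The poverty lines at the two dates are fixed and may differ.

Let $\psi$ be $B$ applied to the vector of the four influence functions. Let $\Theta_n$ and $\psi_n$ be the empirical versions of $\Theta$ and $\psi$, and let $\Sigma_n=\Pn(\psi_n\psi_n^\top)$. The Wald ellipsoid is
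\[
\mathcal E_n(z)=\big\{\Theta_n+zn^{-1/2}\Sigma_n^{1/2}v:\ |v|\leq1\big\}.
\]
The signed distance from $\Theta$ to it is
\[
D_n(z)=\sup_{|a|=1}\left\{a\cdot(\Theta_n-\Theta)-z\sqrt{a^\top\Sigma_na/n}\right\}.
\]
For $x\geq0$, the event $D_n(z)\leq x$ says that $\Theta$ is within distance $x$ of $\mathcal E_n(z)$. The event $D_n(z)\leq-x$ says that $\mathcal E_n(z)$ contains the ball of radius $x$ around $\Theta$. Here is our main result.

\begin{theorem}\label{main}
There is a constant $c$, depending only on $\ell$, with the following property. For every $b\geq1$, every law of $(X^{(1)},X^{(2)})$ whose margins satisfy $(P_b)$, every $B$, every $n\geq1$ and every $z\geq1$,
\[
\PP\Big(D_n(z)\leq-c\|B\|\,b\,z^2s_n\Big)\ \leq\ \PP\big(\chi^2_d\leq z^2\big)\ \leq\ \PP\Big(D_n(z)\leq c\|B\|\,b\,z^2s_n\Big).
\]
For the Gini index combined with the Foster--Greer--Thorbecke, Sen or Shorrocks index, $c$ is an absolute constant.
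\end{theorem}

\begin{proof}
By homogeneity we take $\|B\|=1$. If $T>t\geq1$, then $T$ equals one of the $X^{(i)}/\mu(i)$, and this one exceeds $t$. So $(P_b)$ implies \eqref{tailT} with $\beta=2b$, whatever the copula.

Form $\Omega$ from the functions $\eta$ of Lemmas \ref{lemG} and \ref{lemJ} at the two dates, with $h_l=1$ in the first case and $h_l=h$ in the second. A poverty index with $h=0$ vanishes almost surely, together with its empirical version, and needs no term. We use the two lemmas, the triangle inequality in $L^2(\Pn)$, the bound $M\geq1/n$, and $z\sqrt{xy}\leq z^2x+y$. They give
\begin{equation}\label{compare}
|D_n(z)-D^0|\leq C_1\Omega+C_1z^2(M+s_n)
\end{equation}
with $C_1\geq1$. By \eqref{share} and the last inequality of Lemma \ref{lemG},
\begin{equation}\label{Ms}
M\leq s_n\max\Big(1,\frac{\mu_n(1)}{\mu(1)},\frac{\mu_n(2)}{\mu(2)}\Big)\leq(2+\Omega)\,s_n .
\end{equation}

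Choose $\kappa=\kappa(\ell)\geq C_1+1$ such that \eqref{env} holds. Let $c_1$ be the constant of Theorem \ref{general}, and define
\[
E_+=\{D^0+\kappa\Omega\leq2c_1bz^2M\},\qquad E_-=\{D^0-\kappa\Omega\leq-2c_1bz^2M\}.
\]
Then $\PP(E_-)\leq P_d(z)\leq\PP(E_+)$. Put $x=(2c_1+C_1)bz^2s_n$. By \eqref{compare} and \eqref{Ms},
\[
D_n(z)\leq x(3+\Omega)-\Omega\ \text{ on }E_+,\qquad D_n(z)>\Omega-x(3+\Omega)\ \text{ outside }E_- .
\]

If $x\leq1$, it follows that $D_n(z)\leq3x$ on $E_+$ and that $D_n(z)>-3x$ outside $E_-$. If $x>1$, we use \eqref{herf} and the boundedness of the indices and of $\varphi_{F_n}$. They give $|D_n(z)|\leq C+Cz\sqrt{s_n}\leq Cx$. Hence, for $c=c(\ell)$ large enough,
\[
E_+\subset\{D_n(z)\leq cbz^2s_n\},\qquad\{D_n(z)\leq-cbz^2s_n\}\subset E_- .
\]
This proves the inequalities. For the indices named in the last sentence of the theorem, one may take $\ell=2$.
\end{proof}

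\noindent We turn to the ratio $R$, which we treat by Fieller's inversion \cite{Fi}. Take $\Theta=(\Delta J,\Delta GI)^\top$, put $\sigma_n^2(r)=(1,-r)\,\Sigma_n\,(1,-r)^\top$, and define
\[
\mathcal C_n=\Big\{r\in\RR:\ |\Delta J_n-r\,\Delta GI_n|\leq z\frac{\sigma_n(r)}{\sqrt n}+c\,b\,z^2s_n\sqrt{2(1+r^2)}\Big\}.
\]

\begin{corollary}\label{corR}
Let the margins satisfy $(P_b)$, let $\Delta GI\neq0$ and let $z\geq1$. Then
\[
\PP(R\in\mathcal C_n)\geq P_1(z)\qquad\text{for every }n\geq1 .
\]
Suppose moreover that both incomes have finite variance. Then the Hausdorff distance between $\mathcal C_n$ and the normal interval $R_n\pm z\sigma_R/\sqrt n$ is $o_\PP(n^{-1/2})$. Here $R_n=\Delta J_n/\Delta GI_n$ and $\sigma_R^2=\mathrm{Var}\big((1,-R)\cdot\psi\big)/(\Delta GI)^2$ is its asymptotic variance.
\end{corollary}

\begin{proof}
For the coverage, apply Theorem \ref{main} with $B=(-1,1,R,-R)$. The corresponding parameter is $\Delta J-R\,\Delta GI=0$.

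With finite variances, $M$ and $s_n$ are $o_\PP(n^{-1/2})$, and $\Omega=O_\PP(1/n)$. Lemmas \ref{lemG} and \ref{lemJ} then give $\Theta_n-\Theta=\Pn\psi+O_\PP(1/n)$ and $\Sigma_n\to\mathrm{Cov}(\psi)$ in probability. Let $\sigma^2(r)=\mathrm{Var}((1,-r)\cdot\psi)$. The condition $r\in\mathcal C_n$ reads
\[
\sqrt n\,|\Delta GI_n|\,|r-R_n|\leq z\sigma(r)+o_\PP(1)(1+|r|),
\]
uniformly in $r$. Since $\sigma$ is Lipschitz, this forces $r-R_n=O_\PP(n^{-1/2})$, uniformly on $\mathcal C_n$. In that range the right side is $z\sigma(R)+o_\PP(1)$, which gives the result.
\end{proof}

\noindent The two inequalities of Theorem \ref{main} together tell when no correction is needed. Let $\lambda_n^2$ be the least eigenvalue of $\Sigma_n/n$. For $d=1$, $\lambda_n$ is the standard error.

\begin{corollary}\label{corW}
Fix $B$ and $z>1$. Let the joint law and $b$ vary arbitrarily with $n$, the margins satisfying $(P_b)$. If $b\,s_n/\lambda_n\to0$ in probability, then $\PP(\Theta\in\mathcal E_n(z))\to P_d(z)$.
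\end{corollary}

\begin{proof}
We have $D_n(y+\epsilon)\leq D_n(y)-\epsilon\lambda_n$ for all $y$ and all $\epsilon>0$. Apply Theorem \ref{main} at $z-\epsilon$ and at $z+\epsilon$, where $0<\epsilon<z-1$. We get
\[
P_d(z-\epsilon)-o(1)\leq\PP(D_n(z)\leq0)\leq P_d(z+\epsilon)+o(1),
\]
and we let $\epsilon\to0$.
\end{proof}

\section{Sharpness for the variation of the Gini Index}\label{sec5}

In this section $GI$ is the ordinary Gini index, and $\sigma_n^2$ is $\Sigma_n$ for $\Theta=\Delta GI$. Both lower bounds come from capping an income at a high level.

Let $X$ have unbounded support, finite mean $\mu$ and Gini index $G$. Put
\[
b(x)=\frac{\E(X\mid X>x)}x,\qquad b_\infty=\limsup_{x\to\infty}b(x),
\]
and
\[
m(x)=\int_x^\infty\bar F(y)\,dy=(b(x)-1)\,x\,\bar F(x).
\]
Clearly $X$ satisfies $(P_b)$ for some $b$ if and only if $b_\infty<\infty$.

Capping $X$ at $x$ lowers $\mu$ by $m(x)$. It lowers $W$ by $\int_x^\infty\bar F^2=o(m(x))$. So, by \eqref{gini}, the Gini index $G_x$ of $\min(X,x)$ satisfies
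\begin{equation}\label{cap}
G-G_x\sim(1-G)\,m(x)/\mu\qquad(x\to\infty).
\end{equation}
Suppose that $X$ satisfies $(P_b)$ and that $x\geq\mu$. Since $\E(X\mid X>y)\leq b\max(y,\mu)$, the capped income satisfies $(P_{b'})$ with $b'=b\mu/(\mu-m(x))$. This $b'$ is bounded for $x\geq\mu$ and tends to $b$ as $x\to\infty$.

\begin{theorem}\label{sharp}
Let $z\geq1$ and $\alpha=1-P_1(z)$.

\noindent{\rm(i)} Let $X$ be as above. Suppose that, for some $L\geq0$, the interval
\[
\Delta GI_n\pm\big(z\sigma_n/\sqrt n+Ls_n\big)
\]
has coverage at least $1-\alpha$ for all $n$ and all the panels $(\min(X,x),X)$, $x\geq\mu$. Then
\[
L\geq(1-G)\,(b_\infty-1)\log(1/\alpha).
\]
Consequently such an $L$ exists if and only if $X$ satisfies $(P_b)$ for some $b$. Moreover, any $L$ that works for all laws with margins satisfying $(P_b)$ is at least $(b-1)z^2/2$.

\noindent{\rm(ii)} Let $1<a<2$. Consider a law with any copula whose margins satisfy $(P_{b_0})$ for some $b_0<b$. Assume that $x^a\,\PP(X^{(2)}>x)\to\gamma\in(0,\infty)$ and $\PP(X^{(1)}>x)=O(x^{-a})$. Then the interval in \eqref{intro} has length $O_\PP(n^{1/a-1})$. Conversely, take any confidence sets for $\Delta GI$ with coverage at least $1-\alpha$ for all laws whose margins satisfy $(P_b)$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, under the given law and for large $n$, their diameter is at least $c_\epsilon n^{1/a-1}$ with probability at least $1-2\alpha-\epsilon$.
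\end{theorem}

\begin{proof}
(i) Fix $0<\lambda<\log(1/\alpha)$ and $0<\epsilon<1$. Let $x\to\infty$ and $n=\lfloor\lambda/\bar F(x)\rfloor$. Consider the event that no sampled income exceeds $x$ and that the sample mean is at least $(1-\epsilon)\mu$. Its probability tends to $e^{-\lambda}>\alpha$. So for large $x$ it meets the event of coverage.

On this event the samples at the two dates coincide. Hence $\Delta GI_n=0$, $\sigma_n=0$ and $s_n\leq x/((1-\epsilon)n\mu)$. It follows that
\[
G-G_x\leq\frac{Lx}{(1-\epsilon)n\mu}=(1+o(1))\frac{L\,x\bar F(x)}{(1-\epsilon)\lambda\mu}.
\]
Comparing with \eqref{cap}, we get $L\geq(1-\epsilon)\lambda(1-G)(b_\infty-1)$. This gives the bound. Since $G<1$, it forces $b_\infty<\infty$. The converse follows from Theorem \ref{main}, because $b'$ is bounded.

For the last claim, let $b>1$. Let $X=1$ with probability $1-\epsilon$, and otherwise let $X$ be Pareto on $[1,\infty)$ with index $b/(b-1)$. This income and its caps satisfy $(P_b)$, we have $b_\infty=b$, and $G\to0$ as $\epsilon\to0$. Finally $\alpha\leq e^{-z^2/2}$.\\

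\noindent(ii) Truncation at the level $n^{1/a}$ shows that $\sum_j(X_j^{(i)})^2=O_\PP(n^{2/a})$ for $i=1,2$. By \eqref{herf} and the law of large numbers, $\sigma_n/\sqrt n$ and $s_n$ are $O_\PP(n^{1/a-1})$.

For the converse, cap $X^{(2)}$ at $x_n=(2\gamma n/\epsilon)^{1/a}$. For large $n$ the new margins satisfy $(P_b)$. The laws of the two samples differ in total variation by at most $n\PP(X^{(2)}>x_n)\leq\epsilon$. So, under the original law, the confidence set contains both values of $\Delta GI$ with probability at least $1-2\alpha-\epsilon$. By \eqref{cap}, these values differ by a quantity of exact order $m(x_n)\asymp n^{1/a-1}$.
\end{proof}

\section{Final Comments}\label{sec6}

\noindent The joint normal law of the variations of the Gini index and of a poverty index holds at every sample size, up to a displacement proportional to the largest income share. This one term accounts for heavy tails, for a nearly singular covariance, for a small number of poor and, through $\mathcal C_n$, for a small denominator of $R$. Corollary \ref{corW} suggests reporting the ratio of $s_n$ to the standard error together with any estimated variation.\\

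\noindent We have not computed the constant $c$, and tracking it through our proof would give a large value. Theorem \ref{main} therefore determines the form and the order of the correction, but does not yet provide a numerical rule for a given survey. A rule free of unknown constants is obtained by replacing $cb$ with $\log n$. It has the guaranteed coverage for all laws with margins satisfying $(P_b)$ as soon as $\log n\geq cb$. Its correction is $o_\PP(n^{-1/2})$ whenever incomes have a moment of order greater than two. Theorem \ref{sharp} bounds the best constant from below, and its value remains open.\\

\noindent We have also left aside survey weights, estimated poverty lines and indices outside the classes \eqref{gini} and \eqref{gpi}. Theorem \ref{general} does not refer to any particular index. Another bounded index can be added to the joint region as soon as it satisfies bounds like \eqref{bdG}, \eqref{herf} and those of Lemma \ref{lemG}.

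\end{document}
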